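\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret of Contextual Search for Monotone Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In contextual search a learner repeatedly guesses $\ip{u_t}{v}$, where $v\in[0,1]^d$ is hidden and the unit vectors $u_t$ come from an adaptive adversary. The learner is told only whether each guess was too high. We determine the minimax regret, up to absolute constants, for every $d$, every horizon $T\ge d$ and every loss that is a function of the signed error and is monotone on each side of zero. Losses are normalized to equal $1$ at errors $\pm1$ and to be at most the absolute error beyond that.

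The answer is a sum of two explicit terms. The first is the cost of $d$ independent one-dimensional searches. The second is at most of order $d\log\log d$, has no one-dimensional counterpart, and can dominate. For instance, guessing within a fixed tolerance and never from above takes $O(1)$ mistakes on a line but $\Theta(d\log\log d)$ mistakes in dimension $d$. For pricing with unit penalty for a lost sale we also find the exact leading term: the minimax regret is $d\log_2\log T\pm O(d\log 2d)$.
\end{abstract}

\section{Introduction}

The best way to search an interval depends on what a wrong guess costs. If the two directions of error cost the same, one should bisect. If guessing too high is much worse, as it is for a seller posting a price, one should creep upward in small steps. Kleinberg and Leighton \cite{KL} showed that this gives the optimal regret $\Theta(\log\log T)$ for pricing.

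Paes Leme and Schneider \cite{PS} carried both strategies over to \emph{contextual search}. Here the unknown is a vector $v\in[0,1]^d$, and in round $t$ the learner guesses $\ip{u_t}{v}$ for a direction $u_t$ picked by an adversary. Using intrinsic volumes, they obtained regret $O(d^4)$ for the absolute error and $O(d^4\log\log (dT))$ for pricing. Their last section turns to general losses of the form $F(\ip{u_t}{v}-p_t)$ and treats two power-law families.

Their lower bound comes from running a separate search on each coordinate. This raises a basic question: whatever the loss, is contextual search only as hard as $d$ ordinary searches? We answer it by computing the regret.

\begin{enumerate}
\item Let $F$ be monotone on each side of $0$, with $F(0)=0$, $F(\pm1)=1$ and $F(x)\le|x|$ for $|x|\ge1$. Let $\Reg(F,d,T)$ be the minimax regret against an adaptive adversary. For all $T\ge d$, the quantity $1+\Reg(F,d,T)$ is within absolute constant factors of
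\[
d\,\big(1+\Reg(F,1,\lfloor T/d\rfloor)\big)\;+\;d\sum_{i\ge0:\ 2^{2^i}\le\min(d,T/d)}\max\big\{F(2^{-2^i}),F(-2^{-2^i})\big\},
\]
and the one-dimensional regret has an explicit formula (Theorem \ref{thm:main}). The algorithm is deterministic, and the lower bound holds for randomized algorithms.

\item For pricing with unit penalty for a lost sale, the minimax regret is $d\log_2\log T\pm O(d\log 2d)$ (Theorem \ref{thm:price}). In any fixed dimension this determines it up to an additive constant.
\end{enumerate}

So for each of these losses, contexts do not change the order of growth in $T$. They can change the order of growth in $d$, by a factor that reaches $\log\log d$ and never exceeds that order. The table gives some cases, for $d\ge4$, $\eps\le1/2$ and $T\ge d\max(d,\log(1/\eps))$.

\begin{center}
\begin{tabular}{ccc}
\hline
guess too low by $x\in(0,1]$ & guess too high by $x\in(0,1]$ & order of the regret\\
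\hline
$x$ & $x$ & $d$\\
$\one\{x>\eps\}$ & $\one\{x>\eps\}$ & $d\log(1/\eps)$\\
$1/\log(e/x)$ & $1/\log(e/x)$ & $d\log T$\\
$x$ & $1$ & $d\log\log T$\\
$e^{1-1/x}$ & $1$ & $d\log^*T+d\log\log d$\\
$\one\{x>\eps\}$ & $1$ & $d\log(1/\eps)+d\log\log d$\\
\hline
\end{tabular}
\end{center}

\paragraph{Techniques}
Volume arguments see the bulk of the knowledge set. The loss, however, is measured at $v$, which may sit in a thin spike far from the bulk. Bounding every error by the full width of the set is safe, but it leads to additive terms such as $d\log d$.

Our algorithm keeps one log-concave density for each of a sequence of scales. It \emph{cuts} a fine density at a quantile to pay for errors of typical size. It \emph{tilts} the next coarser density in the direction of the feedback to pay for larger errors, whose size it never observes. Tilting has a small cost in each round, and this cost produces the second term of the formula.

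The lower bound shows that this term cannot be avoided. A cube of side $s$ in $s^{-4}$ dimensions has a full orthogonal family of long diagonals. The adversary presents them one at a time and hides $v$ along one of them. The learner must either overshoot on each diagonal to rule it out, or risk a long run of large errors. Afterwards the learner faces a rotated cube of polynomially smaller side, so the construction can be repeated about $\log\log d$ times.

For the exact pricing constant we return to intrinsic volumes. The potential is an integral of the logarithm of the Steiner polynomial over a continuum of scales.

\paragraph{Applications and Other Related Work}
The two sides of the loss can represent a lost sale and a discount, or an overdose and an underdose. The last row of the table is the requirement to stay close to a safe limit without crossing it.

Pricing with adversarial features goes back to Cohen, Lobel and Paes Leme \cite{CLP}. Lobel, Paes Leme and Vladu \cite{LPV} bounded the number of errors larger than $\eps$ by $O(d\log(d/\eps))$. The closest work to ours is that of Liu, Paes Leme and Schneider \cite{LPS}, who obtained $O(d\log d)$ for the absolute error and $O(d\log\log T+d\log d)$ for pricing. We take from them the Steiner potential and the idea of cutting a smoothed knowledge set at a scale-dependent quantile. Doubly exponential scales already appear in \cite{KL,PS}.

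Paes Leme, Podimata and Schneider \cite{PPS} replaced knowledge sets by densities, including log-concave ones, and obtained the rate in the second row of the table on the unit ball. For the absolute error on the unit ball, Cosson et al.\ \cite{CFG} and Sakaue \cite{Sak} recently proved the optimal bound $O(\sqrt d)$, which gives the first row by rescaling. The dilemma in our lower bound is that of apple tasting \cite{HLL}. What is new is that it can be posed repeatedly in the same $d$ dimensions. We study only regret and make no claims about running time.

\paragraph{Paper organization}
Section \ref{sec:prelim} sets up the model and states the main theorem. Section \ref{sec:one} proves the first lower bound. Section \ref{sec:interlude} develops cuts and tilts. Section \ref{sec:high} contains the algorithm and the second lower bound. Section \ref{sec:price} treats pricing, and Section \ref{sec:examples} derives the table.

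\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual Search}

The adversary fixes $v\in[0,1]^d$ before play begins. In each round $t\le T$ it picks a unit vector $u_t\in\R^d$, which may depend on $v$ and on the earlier guesses. Put $\theta_t=\ip{u_t}{v}$. The learner guesses $p_t\in\R$, suffers the unobserved loss $F(\theta_t-p_t)$, and receives the answer $\sigma_t=+1$ if $\theta_t\ge p_t$ and $\sigma_t=-1$ otherwise.

The learner knows $F$, $d$ and $T$, and may randomize. We write $\Reg(F,d,T)$ for the infimum over learners of the worst-case expected total loss.

\begin{definition}
For $x\ge0$ let $F_+(x)=F(x)$ and $F_-(x)=F(-x)$. The loss $F$ is \emph{admissible} if $F_+$ and $F_-$ are nondecreasing, $F(0)=0$, $F(\pm1)=1$, and $F(x)\le|x|$ for $|x|\ge1$.
\end{definition}

No continuity or convexity is assumed. A bounded loss that is monotone in this sense, vanishes at $0$ and is positive at $\pm1$ is within constant factors (depending on the loss) of an admissible one.

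\subsection{Notation and main theorem}

Logarithms are natural unless a base is shown. We write $A\lesssim A'$ for $A=O(A')$, and $A\asymp A'$ if also $A'\lesssim A$. All implied constants are absolute. For $x\in(0,1]$ let
\[
a(x)=\min\{F_+(x),F_-(x)\},\qquad b(x)=\max\{F_+(x),F_-(x)\}
\]
be the costs of the cheap and the expensive error at scale $x$.

A \emph{schedule} is a sequence $1=w_0>w_1>\dots>w_M>0$ with $M\ge0$. Its \emph{cost} at horizon $n\ge1$ is
\[
\sum_{k<M}\Big(b(w_k)+a(w_k)\frac{w_k}{w_{k+1}}\Big)+n\,a(w_M).
\]
It describes a learner who sweeps an interval of length $w_k$ from the cheap side in steps of $w_{k+1}$ until one expensive error occurs, and who stops exploring at length $w_M$. Let $\Gamma(n)$ be the infimum of the cost over all schedules. Note that $\Gamma(n)\ge1$. Finally put
\[
g_i=2^{-2^i},\qquad \Lambda(N)=\sum_{i\ge0:\ 1/g_i\le N}b(g_i).
\]

\begin{theorem}\label{thm:main}
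For every admissible $F$ and all integers $T\ge d\ge1$,
\[
1+\Reg(F,d,T)\;\asymp\; d\,\Gamma(T/d)+d\,\Lambda\big(\min(d,T/d)\big).
\]
The upper bound is attained by a deterministic algorithm.
\end{theorem}

Since $\Lambda(1)=0$, the case $d=1$ says that $\Gamma(n)\asymp1+\Reg(F,1,n)$. This gives the form stated in the introduction. Theorem \ref{thm:main} follows from Corollary \ref{cor:product} and Theorems \ref{thm:upper} and \ref{thm:spikes}.

\section{One dimensional case and lower bounds}\label{sec:one}

We first show that sweeping is optimal on a line, by reading a schedule off the run of an arbitrary algorithm.

\begin{lemma}\label{lem:one}
Let $d=1$, let $v$ be uniform on $[0,1]$, and let every context be $1$. If an algorithm has expected loss $R$ over $n$ rounds, then $\Gamma(n)\le11+24R$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Before round $t$, the point $v$ is conditionally uniform on an interval of some length $\ell_t$. The guess splits it into a shorter piece of length $y_t\ge0$ and a longer piece, with ties broken in a fixed way. By considering the half of each piece that is farther from the guess, we see that the conditional expected loss is at least $a(\ell_t/4)/4$, and also at least $(y_t/2\ell_t)\,b(y_t/2)$. Hence
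\begin{equation}\label{eq:one}
\E\sum_t a(\ell_t/4)\le4R,\qquad \E\sum_t\frac{y_t}{\ell_t}\,b(y_t/2)\le2R,
\end{equation}
where terms with $y_t=0$ are zero.

Define \emph{checkpoints} $x_0=1,x_1,\dots,x_M$ by letting $x_{k+1}$ be the first of $\ell_1,\dots,\ell_{n+1}$ that is at most $x_k/2$, as long as there is one. The schedule $1,x_0/8,\dots,x_M/8$ shows that
\[
\Gamma(n)\le9+n\,a(x_M/8)+\sum_{k<M}a(x_k/8)\frac{x_k}{x_{k+1}}+\sum_{k<M}b(x_k/8).
\]
We bound the expectations of the last three terms.

Every $\ell_t$ exceeds $x_M/2$, so the first term has expectation at most $4R$ by \eqref{eq:one}.

If round $t$ creates the checkpoint $x_{k+1}$, then $\ell_t>x_k/2$, and so $a(x_k/8)x_k/x_{k+1}\le2a(\ell_t/4)\ell_t/\ell_{t+1}$. The conditional expectation of $\ell_t/\ell_{t+1}$ is at most $2$. Summing over all rounds bounds the second term by $16R$.

Call round $t$ a \emph{jump} if $v$ lies in the shorter piece. Every jump creates a checkpoint. From the start of play or from a jump, and until the next jump, the intervals follow a nested sequence that is already determined. To create $h$ further checkpoints in this stretch, $v$ must lie in one specific interval of relative length at most $2^{-h}$. So the expected number of further checkpoints is at most $1$. Since $b$ is monotone, the third term has expectation at most
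\[
2+2\,\E\sum_t (y_t/\ell_t)\,b(y_t/8)\le2+4R.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:product}
For $T\ge d$ we have $1+\Reg(F,d,T)\gtrsim d\,\Gamma(T/d)\ge d$.
\end{corollary}

\begin{proof}
Take $v$ uniform on the cube and present each coordinate vector $n=\lfloor T/d\rfloor$ times. Lemma \ref{lem:one} gives $\Reg\ge d(\Gamma(n)-11)/24$, and $\Gamma(T/d)\le2\Gamma(n)$.

Next, form $\lfloor d/4\rfloor$ groups of four coordinates, and set each group to all zeros or all ones by a fair coin. Presenting half the indicator vector of a group gives $\theta\in\{0,2\}$ and expected loss at least $1/2$. Thus $1+\Reg\ge d/8$. The two bounds together give the claim.
\end{proof}

\section{Interlude: Log-Concave Densities}\label{sec:interlude}

Marginals of log-concave densities are log-concave. We also use two standard facts from \cite[Section 5]{LV}. If a real random variable $Y$ has a log-concave density, mean $\bar y$ and standard deviation $s$, then its density is at most $1/s$, and $\Pr[|Y-\bar y|>ts]\le e^{1-t}$ for all $t\ge0$.

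For $s\in(0,1]$ let $\rho_s$ be the Gaussian law with mean $v$ and covariance $(s^3/16)^2I$. We measure the distance of a density $\nu$ from the truth by the relative entropy
\[
D_s(\nu)=\mathrm{KL}(\rho_s\,\|\,\nu)\ge0 .
\]
For the standard Gaussian density $\gamma$, the bound $\|v\|^2\le d$ gives
\begin{equation}\label{eq:init}
D_s(\gamma)\le d\,(3\log(1/s)+4).
\end{equation}
Multiplying $\nu$ by a positive function $h$ and renormalizing decreases $D_s$ by exactly
\begin{equation}\label{eq:gain}
\E_{\rho_s}\log h-\log\E_\nu h .
\end{equation}

In the next two lemmas $u$ is a unit vector, $\theta=\ip uv$ and $\sigma\in\{\pm1\}$. The density $\nu$ is log-concave with $D_s(\nu)<\infty$, and $Y=\ip ux$ with $x\sim\nu$ has mean $\bar y$. Both operations preserve log-concavity.

\begin{lemma}[Tilt]\label{lem:tilt}
Suppose that $Y$ has standard deviation at most $s$, and let $0\le\lambda\le1/(2s)$. Multiplying $\nu$ by $e^{\lambda\sigma\ip ux}$ decreases $D_s$ by at least $\lambda(\sigma(\theta-\bar y)-3s)$. In particular, $|\theta-\bar y|\le s(2D_s(\nu)+3)$.
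\end{lemma}

\begin{proof}
Integrating the tail bound gives $\E e^{|Y-\bar y|/2s}\le2\sqrt e\le e^{3/2}$. By Jensen's inequality, $\log\E e^{\lambda\sigma(Y-\bar y)}\le3\lambda s$. Now apply \eqref{eq:gain}. For the last claim, take $\lambda=1/(2s)$ and either sign $\sigma$, and use that $D_s$ stays nonnegative.
\end{proof}

\begin{lemma}[Cut]\label{lem:cut}
Suppose that $Y$ has standard deviation at least $s$, that $s\le f\le1/2$, and that $\sigma(\theta-q)\ge0$. Let $\pi=\Pr[\sigma(Y-q)\ge0]$, and multiply $\nu$ by
\[
h(x)=\exp\big(-4s^{-2}\max\{0,\sigma(q-\ip ux)\}\big).
\]
Then $D_s$ decreases by at least $f/2$ if $\pi=1-f$, and by at least $\frac13\log(1/f)$ if $\pi=f$.
\end{lemma}

\begin{proof}
The density bound gives $\E_\nu h\le\pi+s/4\le\pi+f/4$. Since $\sigma(\theta-q)\ge0$, we have $\E_{\rho_s}\log h\ge-4s^{-2}\cdot s^3/16\ge-f/4$. So the decrease is at least $-\log(\pi+f/4)-f/4$. For $\pi=1-f$ this is at least $f/2$. For $\pi=f$ it is at least $\log(1/f)-0.35\ge\frac13\log(1/f)$.
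\end{proof}

\section{Higher dimensions}\label{sec:high}

\subsection{Upper bound}

A one-dimensional sweep pays only for the information between consecutive scales. Our algorithm keeps a separate density at each scale, and each density must acquire all of its information from scratch. We therefore need a schedule with few scales. Define
\[
\kappa(x)=\frac{b(x)}{1+\log(b(x)/a(x))},
\]
with $\kappa(x)=0$ if $a(x)=0$. Up to constants this is the price of a unit of information when the two answers cost $a(x)$ and $b(x)$, as in Shannon's channel with unequal symbol costs \cite{Sh}. Call the intervals $(g_{i+1},g_i]$, $i\ge0$, \emph{zones}.

\begin{lemma}[Schedule Lemma]\label{lem:schedule}
For $1\le N\le n$ there is a sequence $1=r_0>r_1=\frac12>\dots>r_J>0$ with at most two terms in each zone such that:
\begin{enumerate}
\item[(i)] $r_J\le1/N$, and $r_{j+1}\ge r_j^2/2$ whenever $r_j>1/N$;
\item[(ii)] $\sum_{j<J}\big(b(r_j)+\kappa(r_j)\log(1/r_{j+1})\big)+n\,a(r_J)\lesssim\Gamma(n)+\Lambda(N)$.
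\end{enumerate}
\end{lemma}

The proof is in Section \ref{sec:schedule}. Apply the lemma with $n=T/d$ and $N=\min(16d,n)$. For $0\le j\le J$ put
\[
s_j=r_j^4,\qquad \eta_j=11r_j\one\{r_j>1/N\},
\]
and let $\tau_j\in\{\pm1\}$ be a cheap side, meaning $F_{\tau_j}(r_j)=a(r_j)$. Set $c_0=2$. For $j<J$ define the quantiles and weights
\[
f_j=\frac12\max\bigg\{\sqrt{\frac{a(r_j)}{b(r_j)}},\ r_{j+1}^{1/4}\bigg\},\qquad
c_{j+1}=\frac{2(a(r_j)+\eta_j)}{f_j}+\frac{3(b(r_j)+\eta_j)}{\log(1/f_j)}+2r_{j+1}^2,
\]
where $0/0=0$. Note that $s_{j+1}\le f_j\le1/2$ and that $c_j\ge2r_j^2$ for all $j$.

Algorithm \ref{alg} maintains densities $\nu_0,\dots,\nu_J$, all initially equal to $\gamma$. To \emph{tilt by $\lambda$} is to apply Lemma \ref{lem:tilt} with $\sigma$ equal to the answer just received.

\begin{algorithm}[h]
\caption{CutAndTilt, one round with context $u$}\label{alg}
\begin{algorithmic}[1]
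\STATE let $j$ be the largest index such that $\ip ux$ has standard deviation at most $s_j$ under $\nu_j$, and let $\bar y$ be its mean under $\nu_j$
\STATE if $j<J$, choose $q$ with $\nu_{j+1}\{x:\tau_j(\ip ux-q)\ge0\}=1-f_j$; if $j=J$, set $q=-\tau_J\cdot\infty$
\STATE guess the point $p$ of $[\bar y-8r_j^2,\ \bar y+8r_j^2]$ closest to $q$, and receive the answer $\sigma$
\IF{$\sigma(q-p)>0$}
\STATE tilt $\nu_j$ by $1/(2s_j)$
\ELSE
\STATE if $j<J$, cut $\nu_{j+1}$ at $q$ as in Lemma \ref{lem:cut}, with $s=s_{j+1}$
\STATE if $r_j>1/(16d)$, tilt $\nu_j$ by $1/(c_jr_j)$
\ENDIF
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. The density $\nu_0$ is never cut, so it remains a Gaussian with identity covariance, and the index $j$ exists. If $j<J$, the standard deviation under $\nu_{j+1}$ exceeds $s_{j+1}$, as Lemma \ref{lem:cut} requires. Also $1/(c_jr_j)\le1/(2s_j)$, as Lemma \ref{lem:tilt} requires.

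We use the potential
\[
\Phi=\sum_{j=0}^Jc_j\,D_{s_j}(\nu_j)\ge0 .
\]
The first lemma handles rounds in which the answer leaves open which side of $q$ the value $\theta$ is on. In these rounds $\theta$ is far in the tail of $\nu_j$.

\begin{lemma}\label{lem:surprise}
If $\sigma(q-p)>0$, then $D_{s_j}(\nu_j)$ decreases, and $\Phi$ decreases by at least the loss.
\end{lemma}

\begin{proof}
Here $p=\bar y+8\sigma r_j^2$, so $\sigma(\theta-\bar y)=|\theta-p|+8r_j^2$. By Lemma \ref{lem:tilt}, the term $c_jD_{s_j}(\nu_j)$ decreases by at least
\[
2r_j^2\cdot\frac{|\theta-p|+5r_j^2}{2r_j^4}\ge|\theta-p|+1\ge F(\theta-p).\qedhere
\]
\end{proof}

The second lemma explains why line 8 is not needed at fine scales.

\begin{lemma}\label{lem:fine}
If the selected index $j$ has $r_j\le1/(16d)$, then $|\theta-p|\le r_j$.
\end{lemma}

\begin{proof}
Such a density $\nu_j$ is changed only in lines 5 and 7. Line 5 decreases its divergence by Lemma \ref{lem:surprise}. In line 7 we have $\sigma(\theta-q)\ge\sigma(\theta-p)\ge0$, so Lemma \ref{lem:cut} applies and the divergence again decreases. Hence the bound \eqref{eq:init} holds for $\nu_j$ at all times. Writing $r=r_j$, Lemma \ref{lem:tilt} gives
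\[
|\theta-p|\le8r^2+r^4d\,(24\log(1/r)+11)\le r/2+r/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
In every round the loss is at most the decrease of $\Phi$ plus $a(r_J)+11d/T$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:surprise} we may assume that $\sigma(q-p)\le0$.

If $j<J$, Lemma \ref{lem:cut} applies with $\pi=1-f_j$ when $\sigma=\tau_j$, and with $\pi=f_j$ otherwise. By the choice of $c_{j+1}$, the cut decreases $\Phi$ by at least $F_\sigma(r_j)+\eta_j$ in both cases. If $j=J$, then $\sigma=\tau_J$ and $\eta_J=0$, so $F_\sigma(r_j)+\eta_j=a(r_J)$.

If $r_j\le1/(16d)$, the loss is at most $F_\sigma(r_j)$ by Lemma \ref{lem:fine}, and we are done.

Otherwise, admissibility bounds the loss by $F_\sigma(r_j)+|\theta-p|/r_j$. The tilt in line 8 decreases $\Phi$ by at least
\[
\frac{|\theta-p|-8r_j^2-3r_j^4}{r_j}\ge\frac{|\theta-p|}{r_j}-11r_j .
\]
This leaves $11r_j-\eta_j$ unpaid. That amount is zero if $r_j>1/N$. If instead $1/(16d)<r_j\le1/N$, then $N=T/d$ and the amount is at most $11d/T$.
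\end{proof}

\begin{theorem}\label{thm:upper}
For admissible $F$ and $T\ge d$, CutAndTilt has regret $O\big(d\,\Gamma(T/d)+d\,\Lambda(\min(d,T/d))\big)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:round} and \eqref{eq:init}, the regret is at most a constant times
\[
d\Big(1+\sum_{j<J}c_{j+1}\log(1/r_{j+1})+n\,a(r_J)\Big).
\]
Abbreviate $a=a(r_j)$, $b=b(r_j)$ and $\kappa=\kappa(r_j)$. The choice of $f_j$ gives
\[
\frac a{f_j}\le2\sqrt{ab}\le3\kappa,\qquad \frac b{\log(1/f_j)}\le2\kappa+\frac{4b}{\log(1/r_{j+1})} .
\]
If $\eta_j>0$, then (i) gives $f_j\ge\sqrt{r_j}/3$ and $\log(1/r_{j+1})\le2\log(2/r_j)$. Therefore
\[
c_{j+1}\log\frac1{r_{j+1}}\lesssim b+\kappa\log\frac1{r_{j+1}}+\sqrt{r_j}\log\frac2{r_j}+r_{j+1}^2\log\frac1{r_{j+1}} .
\]
The last two terms sum to $O(1)$, because each zone holds at most two of the $r_j$. The rest is bounded by (ii). Finally, $\Lambda(N)\le\Lambda(\min(d,n))+3$ and $\Gamma(n)\ge1$.
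\end{proof}

\subsection{Proof of the Schedule Lemma}\label{sec:schedule}

The expression $b/(1+\log(b/a))$ is nondecreasing in each variable on $0<a\le b$, so $\kappa$ is nondecreasing. For $K\ge1$ we have $\log K\le\log(b/a)+Ka/b$, and hence
\begin{equation}\label{eq:kappa}
\kappa(x)\log K\le b(x)+a(x)K .
\end{equation}
Applying this to each step shows that a schedule of cost $W$ satisfies
\begin{equation}\label{eq:integral}
\int_{w_M}^1\kappa(x)\frac{dx}x+n\,a(w_M)\le W .
\end{equation}

\emph{Step 1: adding scales.} Start from a schedule of cost at most $2\Gamma(n)$, with last point $w_*$. Let $i_0$ be the least index with $g_{i_0}\le1/N$. Insert $g_0,\dots,g_{i_0}$ in this order, skipping points that are already present.

If $g_i$ falls inside a step, it splits the ratio of that step as $K_1K_2$. Since $K_1+K_2-1\le K_1K_2$ and $a$ is monotone, the cost grows by at most $a(g_i)+b(g_i)$.

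If $g_i$ is appended after the current last point $w$, the cost grows by at most $b(w)+a(w_*)w/g_i$. Here $w$ is either $w_*$ or $g_{i-1}$. The ratio $w/g_i$ is at most $2$ for $i=0$, and at most $1/g_{i-1}<N$ for $i\ge1$. These ratios therefore sum to at most $2+2N\le4n$.

Last, delete the points in $(1/2,1)$, so that the first step costs $3$. The resulting schedule has cost $W\lesssim\Gamma(n)+\Lambda(N)$.

\emph{Step 2: removing scales.} Let $(r_j)$ consist of $1$ and the first and last points of this schedule in each zone. All of $g_0,\dots,g_{i_0}$ are kept, and (i) follows from $g_{i+1}=g_i^2$. Clearly $\sum_{j<J}b(r_j)+n\,a(r_J)\le W$.

For $x<1$ the interval $[x^2,x]$ meets at most two zones. So $x$ lies in at most four of the intervals $[r_j,\sqrt{r_j}]$, and \eqref{eq:integral} gives
\[
\sum_j\kappa(r_j)\log\frac1{r_j}\le2\sum_j\int_{r_j}^{\sqrt{r_j}}\kappa(x)\frac{dx}x\le8W .
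\]

It remains to bound $\sum_{j<J}\kappa(r_j)\log(r_j/r_{j+1})$. If $r_j$ and $r_{j+1}$ share a zone, then $r_j/r_{j+1}\le1/r_j$, so such terms total at most $8W$. Otherwise $r_j$ and $r_{j+1}$ were already consecutive after Step 1, so by \eqref{eq:kappa} such terms total at most $W$. This proves (ii). \qed

\subsection{Lower bound}

We now show that the term $d\Lambda$ is necessary. The adversary draws $v$ uniformly from the cube and then chooses contexts that depend on it. To keep the conditional law of $v$ simple, it also announces some extra information, which can only help the learner.

Say that the game is in \emph{state $(d',s)$} if, given everything seen so far, $v$ is uniform on a known $d'$-dimensional cube of side $s$. The cube need not be parallel to the axes.

\begin{lemma}\label{lem:phase}
Let $s\le1/16$ be a power of $1/2$, and put $m=s^{-4}$. From state $(d',s)$, against any deterministic learner, the adversary can reach a state $(d'',s^{16})$ within $d'm$ rounds, where $d''\le d'$ and
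\[
\E d''\ge(1-5s^2)d'-m,\qquad \E[\text{loss}]\ge\tfrac1{16}F_-(s^{16})\,\E d''.
\]
\end{lemma}

\begin{proof}
Work in the coordinates of the cube, with the origin at its center. Group them into blocks of size $m$, and announce the values of the fewer than $m$ coordinates left over. The blocks are independent, and we describe the play on one of them.

\emph{Hiding a diagonal.} On the block write $v=\frac s4\epsilon+\xi$, where $\epsilon$ is uniform on $\{\pm1\}^m$ and $\xi$ is independent and uniform on $Q=[-\frac s4,\frac s4]^m$. Since $m$ is a power of two, there is a Hadamard matrix with rows $H_1,\dots,H_m$. Draw $I$ uniformly from $\{1,\dots,m\}$ and announce the entrywise product $y=\epsilon\circ H_I$. Then $y$, $I$ and $\xi$ are independent. The vectors $u_l=y\circ H_l/\sqrt m$ form a known orthonormal basis of the block, and
\[
\ip{u_l}{\tfrac s4\epsilon}=\frac{\one\{l=I\}}{4s}.
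\]

Tile $\R^m$ by cubes of side $\delta=s^9$ aligned with this basis, and announce the tile that contains $\xi$. Call the block \emph{good} if this tile lies inside $Q$. If it does not, some coordinate of $\xi$ is within $\delta\sqrt m$ of $\pm s/4$. This has probability at most $4\delta m^{3/2}/s=4s^2$, and in that case we announce the whole block.

In a good block, the value in direction $u_l$ equals a known offset plus
\[
U_l+\frac{\one\{l=I\}}{4s},
\]
where $U_1,\dots,U_m$ are uniform on $[0,\delta]$ and independent of each other and of $I$. We measure guesses from the offset.

\emph{The rounds.} For $l=1,2,\dots,I$, present $u_l$ until the first answer $-1$, but at most $m$ times. Then announce whether $l=I$. This uses at most $m^2$ rounds per block.

Condition on the history at the moment when $u_l$ is first presented. Then $I$ is uniform on $\{l,\dots,m\}$, and $U_l$ is still uniform and independent of $I$. Let $p_1,\dots,p_m$ be the guesses that the learner would make if every answer were $+1$. The guesses actually made form a prefix of this fixed list. Suppose that $l\le m/2$.
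\begin{itemize}
\item Suppose that every $p_i\le1$. With probability at least $1/m$ we have $I=l$, and then all $m$ guesses are too low by at least $1$. The expected loss is at least $1$.
\item Suppose that some $p_i>1$. With probability at least $1/2$ we have $I\ne l$, and then the learner overshoots. The overshoot is at least $s^{16}$ unless $U_l$ lies within $s^{16}$ below a listed guess. That exception has probability at most $ms^{16}/\delta=s^3$.
\end{itemize}
In both cases the expected loss is at least $F_-(s^{16})/4$. Each $l\le m/2$ is reached with probability at least $1/2$. So a good block costs at least $mF_-(s^{16})/16$ in expectation.

\emph{Restoring a cube.} Divide $[0,\delta)$ into half-open cells of length $s^{16}$, and announce the cell of each $U_l$. If that cell contains a guess made on $u_l$, announce $U_l$ itself. By the fixed list above, this has probability at most $s^3$.

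The transcript does not change when the remaining $U_l$ vary within their cells. So, over all good blocks, they are conditionally independent and uniform on those cells. Let $d''$ be their number. The game is now in state $(d'',s^{16})$, and $\E d''\ge d'-m-(4s^2+s^3)d'$. The loss bound follows because $d''$ is at most the number of coordinates in good blocks.
\end{proof}

\begin{theorem}\label{thm:spikes}
For admissible $F$, $T\ge d$ and $N=\min(d,T/d)$,
\[
\Reg(F,d,T)\ge\frac d{256}\big(\Lambda(N)-12\big).
\]
\end{theorem}

\begin{proof}
Negating the contexts exchanges the roles of $F_+$ and $F_-$, and ties have probability zero in our construction. So we may assume that $\sum_{1/g_i\le N}F_-(g_i)\ge\Lambda(N)/2$. By conditioning on the learner's coins we may also assume that the learner is deterministic.

Draw $v$ uniformly and announce its cell in the grid of side $g_2=1/16$. This gives state $(d,g_2)$. For $k=0,1,\dots$, as long as $1/g_{4k+6}\le N$, apply Lemma \ref{lem:phase} with $s=g_{4k+2}$, so that $s^{16}=g_{4k+6}$. If there is no such $k$, then $\Lambda(N)\le6$ and there is nothing to prove.

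Otherwise $N\ge2^{64}$, and the block sizes sum to at most $2N^{1/4}\le N/4$. So at most $T$ rounds are used. The terms $5s^2$ sum to less than $1/4$, so the expected dimension stays above $d/2$. Since $F_-$ is monotone, the expected loss is at least
\[
\frac d{32}\sum_kF_-(g_{4k+6})\ge\frac d{128}\sum_{i\ge6:\ 1/g_i\le N}F_-(g_i)\ge\frac d{128}\Big(\frac{\Lambda(N)}2-6\Big).
\]
By averaging, for every randomized learner some fixed $v$ and some fixed choice of the adversary's coins achieve this expected loss.
\end{proof}

Corollary \ref{cor:product} gives $1+\Reg\gtrsim d$, which absorbs the constant $12$. This completes the proof of Theorem \ref{thm:main}.

The adversary above reacts to the learner's guesses. Against deterministic learners this is no extra power. We do not know whether a randomized learner can reduce the term $d\Lambda$ when the whole context sequence is fixed in advance.

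\section{Pricing loss}\label{sec:price}

Let $F_{\rm pr}(x)=\min(x,1)$ for $x\ge0$ and $F_{\rm pr}(x)=1$ for $x<0$. When the buyer's values lie in $[0,1]$, posting the price $\max(p,0)$ yields the same answer as the guess $p$ and loses revenue at most $F_{\rm pr}(\theta-p)$. So upper bounds for $F_{\rm pr}$ also bound the lost revenue. We show that for this loss the factor $d$ is asymptotically exact.

Let $B$ be the unit ball. For a nonempty compact convex set $S$ put
\[
P_S(z)=\frac{\Vol(S+zB)}{\Vol(zB)}\ge1 .
\]
By Steiner's formula this is a polynomial in $1/z$ whose coefficients are rescaled intrinsic volumes of $S$. It is monotone in $S$ and continuous in the Hausdorff metric. For $S\subseteq[0,1]^d$ and $z\le1$ it is at most $((1+\sqrt d)/z)^d$.

Suppose that $S$ has width $w>0$ in direction $u$, and let $S^\pm(p)=\{x\in S:\pm(\ip ux-p)\ge0\}$. As in \cite{LPS}, comparison with the two cones over a largest cross-section shows that a slab of thickness $h$ orthogonal to $u$ contains at most a fraction $dh/w$ of the volume of $S+zB$. The sets $S^\pm(p)+zB$ overlap only within a slab of thickness $2z$. So, when both pieces are nonempty,
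\begin{equation}\label{eq:slab}
P_{S^+(p)}(z)+P_{S^-(p)}(z)\le(1+2dz/w)\,P_S(z).
\end{equation}

Let $x_0=C\log 2d$ for a large absolute constant $C$, and let $Y=2\log T$. When $\log T\ge x_0$, define a measure $\mu$ on $[x_0,Y]$ and a potential $\Psi$ by
\[
\mu([y,Y])=\frac1{y\log2}+\frac{\sqrt{x_0}}{y^{3/2}}\le\frac3y,\qquad \Psi(S)=\int\log P_S(e^{-y})\,d\mu(y).
\]

\begin{lemma}\label{lem:steiner}
If $w=e^{-x}$ with $x_0\le x\le\log T$, there is a guess $p$ with $\Psi(S^+(p))=\Psi(S)-w$ and $\Psi(S^-(p))\le\Psi(S)-1$.
\end{lemma}

\begin{proof}
Let $p$ range over the values of $\ip u\cdot$ on $S$, and put $G_\pm(p)=\Psi(S)-\Psi(S^\pm(p))$. We claim that $G_+(p)\le w$ implies $G_-(p)\ge1$. This suffices. Indeed, $G_+$ is continuous and vanishes at the smallest $p$. At the largest $p$ we have $G_-=0$, so the claim gives $G_+>w$ there. Hence $G_+=w$ somewhere.

Let $q_\pm(y)=P_{S^\pm(p)}(e^{-y})/P_S(e^{-y})\le1$. If $G_+(p)\le w$, then $\int(1-q_+)\,d\mu\le w$. So $1-q_+(y)\le x^3e^{-x}$ outside a set of $\mu$-measure at most $x^{-3}$. For $y\ge x$ outside this set, \eqref{eq:slab} gives
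\[
q_-(y)\le x^3e^{-x}+2de^{x-y}\le(x^3+2d)\,e^{-\min(x,\,y-x)} .
\]
Consequently
\[
G_-(p)\ge\int_{[x,Y]}\min(x,y-x)\,d\mu(y)-\frac{3\log(x^3+2d)}x-\frac1{x^2}.
\]
The integral equals $\int_x^{2x}\mu([t,Y])\,dt=1+(2-\sqrt2)\sqrt{x_0/x}$. Also
\[
\log(x^3+2d)\le3\log x+\log2d\le\big(3/\sqrt{x_0}+1/C\big)\sqrt{x_0x}.
\]
So $G_-(p)\ge1$ when $C$ is large enough.
\end{proof}

\begin{theorem}\label{thm:price}
For all $d\ge1$ and $T\ge\max(d,3)$,
\[
\big|\Reg(F_{\rm pr},d,T)-d\log_2\log T\big|\lesssim d\log2d .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Start with $S=[0,1]^d$, and replace $S$ by $S^\sigma(p)$ after each answer. Let $w$ be its width in the current direction. Use the first of the following rules that applies.

If $w\le1/T$, guess the smallest consistent value. These rounds cost at most $1$ in total.

If $w>e^{-x_0}$, bisect the volume of $S+zB$, where $z=e^{-x_0}/(8d)$. By the slab bound, $P_S(z)$ is multiplied by at most $5/8$. So there are $O(d\log2d)$ such rounds, and each costs at most $1$.

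Otherwise use the guess from Lemma \ref{lem:steiner}. The loss is then at most the decrease of $\Psi$, and $\Psi$ never increases. So these rounds cost at most
\[
\Psi([0,1]^d)\le d\int\big(y+\log(1+\sqrt d)\big)\,d\mu(y)\le d\log_2(Y/x_0)+O(d)\le d\log_2\log T+O(d).
\]

\emph{Lower bound.} Take $v$ uniform and present each coordinate vector $n=\lfloor T/d\rfloor$ times. Let $R$ be the expected loss on one coordinate. Suppose that its current interval has length $\ell$, and put $X=3+\log(1/\ell)$.

A guess at relative position $f\in(0,1)$ has expected loss $f+(1-f)^2\ell/2\ge\ell/8$. Write $L=\log(1/f)$. By concavity of the logarithm, the expected increase of $\log_2X$ is
\[
f\log_2\Big(1+\frac LX\Big)+(1-f)\log_2\Big(1-\frac{\log(1-f)}X\Big)\le f+\frac{f\,(L-X+2)}{2X\log2}.
\]
The last term is negative for $f\ge1/2$. It is always at most $\ell/8$, because $e^{-L}(L-X+2)\le e^{1-X}=\ell/e^2$. In both cases the expected increase is at most the expected loss. A guess outside the interval leaves $X$ unchanged and also costs at least $\ell/8$.

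Hence the final values satisfy $R\ge\E\log_2X-\log_23$ and $\E\ell\le8R/n$. Put $A=\log_2(3+\frac12\log n)$. Markov's inequality for the event $\ell>n^{-1/2}$ gives $R\ge(1-8R/\sqrt n)A-2$. Either $R\ge A$, or else $RA/\sqrt n\le A^2/\sqrt n=O(1)$. In both cases $R\ge A-O(1)$. Since $\log T\le\log n+\log2d$, we have $A\ge\log_2\log T-O(\log2d)$. Summing over the $d$ coordinates finishes the proof.
\end{proof}

\section{Examples of loss functions}\label{sec:examples}

We finish by evaluating Theorem \ref{thm:main} on the losses in the table, each extended admissibly beyond $\pm1$. Write $n=T/d$.

\begin{corollary}
If $F$ is admissible and even, then $1+\Reg(F,d,T)\asymp d\sum_{0\le k\le n}F(2^{-k})$ for all $T\ge d$.
\end{corollary}

\begin{proof}
Here $a=b=\kappa=F$. The schedule $w_k=2^{-k}$ for $k\le n$ bounds $\Gamma(n)$ by a constant times the sum. Conversely, \eqref{eq:integral} gives $\Gamma(n)\ge\int_{2^{-n}}^1F(x)\,dx/x$, and $\Gamma(n)\ge1$. Every term of $\Lambda(n)$ appears in the sum.
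\end{proof}

This gives the first three rows. In the other rows every overshoot costs $1$, so $b\equiv1$ and $\Lambda(N)=1+\lfloor\log_2\log_2N\rfloor$ for $N\ge2$.

For such losses, the schedule $w_{k+1}=w_ka(w_k)/2$ costs $3$ per step and can be stopped once $a(w_k)\le1/n$. Conversely, every schedule of cost $W$ satisfies
\[
M\le W,\qquad w_{k+1}\ge w_k\,a(w_k)/W,\qquad a(w_M)\le W/n .
\]
Let $n\ge4$.
\begin{itemize}
\item For $a(x)=x$, these inequalities force $n\le W^{2^W}$, so $\Gamma(n)\asymp\log\log n$. The regret of pricing is therefore $\Theta(d\log\log(T/d))$, with no additive $d\log d$.
\item For $a(x)=e^{1-1/x}$, they force $1/w_{k+1}\le We^{2/w_k}$ and $n\le We^{1/w_M}$, so $\Gamma(n)\asymp\log^*n$.
\item For $a(x)=\one\{x>\eps\}$ with $\eps\le1/2$, the schedule above, the schedule with $M=0$ and \eqref{eq:integral} give $\Gamma(n)\asymp\min(n,\log(1/\eps))$.
\end{itemize}
In the last case, take $\eps$ fixed and $T\ge d^2$. Then $d$ independent searches cost $\Theta(d)$, while contextual search costs $\Theta(d\log\log d)$.

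\begin{thebibliography}{99}\footnotesize
\bibitem{CLP} M. C. Cohen, I. Lobel and R. Paes Leme. Feature-based dynamic pricing. \emph{EC}, 2016.
\bibitem{CFG} R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.
\bibitem{HLL} D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. \emph{Information and Computation} 161, 2000.
\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem{LPS} A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021. arXiv:2003.01703.
\bibitem{LPV} I. Lobel, R. Paes Leme and A. Vladu. Multidimensional binary search for contextual decision-making. \emph{Operations Research} 66, 2018.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 2007.
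\bibitem{PPS} R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. \emph{COLT}, 2022.
\bibitem{PS} R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. \emph{FOCS}, 2018. arXiv:1804.03195.
\bibitem{Sak} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{Sh} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal} 27, 1948.
\end{thebibliography}

\end{document}
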